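# On the Collapse of the Mean in Dynamic Time Warping Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mean under dynamic time warping (DTW) is used as a typical representative of a set of time series. This article determines its form when the time series are recordings of curves at $n$ time points and $n$ grows. The mean does not become an average. An unrestricted mean contains every input curve as an approximate subsequence, however small its weight. A mean of length $n$ places almost all of its elements near a set that depends only on the ranges of the curves and is often a single point. For finite samples of piecewise smooth curves, the variance obeys a cube-root law in $n$, whose constant we identify exactly. For regular populations in $\mathbb R^d$, the mean is space-filling and has length of order $n^{d/(d+2)}$.

**Contents.** 1 Introduction · 2 The Mean at High Sampling Rates · 3 Conclusion · A Theory of Interleavings

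## 1 Introduction

Many time series are recordings of continuous processes, such as heartbeats, pen strokes, and movements. Their length is set by the sampling rate of a sensor. A faster sensor should give a more accurate picture of the typical process.

The standard way to summarize time series $x^{(1)},\dots,x^{(N)}$ that differ in speed is to minimize the Fréchet function
$$F(z)=\frac1N\sum_{k=1}^N\delta^2\big(z,x^{(k)}\big),$$
where $\delta$ is the DTW distance [14, 15, 16]. The length of $z$ is either prescribed (restricted form) or free (unrestricted form). Jain and Schultz [11] proved that a minimizer exists in both forms. Their Reduction Theorem bounds the necessary length by $N(n-2)+2$ for inputs of length $n\ge2$. Later work gave exact algorithms [4], hardness results [5, 7], and approximation algorithms for short means [6].

The aim in [11] was a statistical theory in which the mean plays the role of a typical time series. Three questions about this role remain:

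1. *What does a mean represent?* In [11], a lower value of $F$ is read as a sign of a better representative. Jain, Froese, and Schultz [10] point out that the characteristic properties of both forms are not understood. They conjecture that exact means can contain features found in only one input.
2. *How long is a mean?* Experiments suggest that unrestricted means are shorter than the inputs [4, 10], and hence far shorter than the bound of the Reduction Theorem.
3. *What does a sample mean estimate?* Consistency is the problem left open in [11]. Its value depends on what the population mean looks like and on how many observations are needed.

We study these questions for recordings of curves as $n\to\infty$. The *Collapse Theorem* applies to every square-integrable distribution of continuous curves. It shows that unrestricted means interleave the curves, and that restricted means spend their surplus elements in places that carry no information about shape. The *Cube-Root Theorem* gives exact asymptotics for finite samples in any dimension. The unrestricted variance is $(J^*+o(1))\,n^{1/3}$, where $J^*$ is the value of an explicit shortest-path problem. If the curves have no common point and are not all constant, the length of a mean is also of order $n^{1/3}$. Two further results treat noise and growing samples.

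These results imply that minimizing $F$ and finding a typical curve are conflicting goals at high sampling rates. An algorithm whose output stays close to a genuine average of differently shaped smooth curves misses the unrestricted optimum by a factor of order at least $n^{2/3}$. The results also prove the two conjectures above in this regime.

Several related ideas are known. Least-squares registration of functions suffers from *pinching*, in which a warp compresses the regions where two curves disagree [12]. Fréchet means in quotient spaces can be biased by noise [8], whereas the effect studied here needs no noise. Common supersequences appear in the hardness proof of Buchin, Driemel, and Struijs [5] for specially constructed inputs, and overfitting motivates the length restriction in [6]. The constant $1/12$ and the exponent $2/d$ in our estimates come from high-resolution quantization [1, 13, 18]. Our proof of the Cube-Root Theorem follows the pattern of $\Gamma$-convergence [3], with a lower bound by the blow-up method [9]. We are not aware of an earlier limit theorem for DTW means as the sampling rate grows.

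Section 2 states the results, and Section 3 discusses their scope. The appendix contains the proofs.

## 2 The Mean at High Sampling Rates

This section introduces the model and then treats general populations, finite samples, noisy samples, and large samples in turn.

**Notations.** We write $[n]=\{1,\dots,n\}$, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the supremum norm. The set of time series of length $m$ with elements in $\mathbb R^d$ is $\mathcal T_m$. We put $\mathcal T=\bigcup_m\mathcal T_m$ and denote the length of $z$ by $\ell(z)$.

### 2.1 Curves and Fréchet Functions

A *warping path* for $z\in\mathcal T_m$ and $x\in\mathcal T_n$ is a sequence $p$ of points that leads from $(1,1)$ to $(m,n)$ by steps in $\{(1,0),(0,1),(1,1)\}$. Its cost and the DTW distance are
$$c_p(z,x)=\sum_{(i,j)\in p}|z_i-x_j|^2,\qquad \delta(z,x)=\min_p\sqrt{c_p(z,x)}.$$

A *curve* is a continuous map $f:[0,1]\to\mathbb R^d$. Its *recording* at rate $n$ is
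$$\pi_nf=\big(f(1/n),f(2/n),\dots,f(1)\big).$$

**Definition 2.1.** A *population* is a random curve $X$ with $\mathbb E\|X\|^2<\infty$. Its Fréchet function and its unrestricted and restricted variances are
$$F_n(z)=\mathbb E\,\delta^2(z,\pi_nX),\qquad F_n^*=\inf_{\mathcal T}F_n,\qquad F_{n,m}^*=\inf_{\mathcal T_m}F_n .$$
A *mean* is a time series that attains the respective infimum.

A *sample* $f_1,\dots,f_N$ with positive weights $w_k$ summing to one is the special case in which $X=f_k$ with probability $w_k$.

In the restricted form we always assume that the prescribed lengths satisfy $m_n\to\infty$ and $m_n=O(n)$. This includes the customary choice $m_n=n$. A sequence $(z^n)$ is an *unrestricted $o(n^q)$-mean* if $F_n(z^n)=F_n^*+o(n^q)$. It is a *restricted $o(n^q)$-mean* if $z^n\in\mathcal T_{m_n}$ and $F_n(z^n)=F^*_{n,m_n}+o(n^q)$. Sequences of exact means are special cases.

**Definition 2.2.** Let $\operatorname{dist}(a,f)=\min_t|a-f(t)|$ and $V(a)=\mathbb E\operatorname{dist}^2(a,X)$ for $a\in\mathbb R^d$. The *gap* and the *resting set* of $X$ are
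$$v=\min_aV(a),\qquad \mathcal M=\{a: V(a)=v\}.$$

The function $\sqrt V$ is $1$-Lipschitz, and $V(a)\ge|a|^2/2-\mathbb E\|X\|^2$. Hence $\mathcal M$ is non-empty and compact. The gap is zero exactly when some point lies on almost every curve.

**Definition 2.3.** The *embedding error* of a curve $f$ in a time series $z$ is
$$e(z,f)=\inf_\alpha\int_0^1|f(t)-z_{\alpha(t)}|^2\,dt,$$
where $\alpha:[0,1]\to[\ell(z)]$ ranges over the non-decreasing maps.

A small embedding error says that a subsequence of $z$ traces out $f$.

### 2.2 The Collapse Theorem

A time $t$ is a *contact time* of $f$ if $|c-f(t)|=\operatorname{dist}(c,f)$ for some $c\in\mathcal M$. A population has *thin contacts* if the contact times of $X$ almost surely form a Lebesgue null set.

**Theorem 2.4 (Collapse Theorem).** *Let $X$ be a population.*

1. *The variances satisfy $F_n^*=o(n)$ and $F^*_{n,m_n}=v\,m_n+o(n)$.*
2. *Every restricted $o(n)$-mean satisfies $\sum_i\operatorname{dist}^2(z_i^n,\mathcal M)=o(n)$.*
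3. *Every unrestricted $o(n)$-mean satisfies $\mathbb E\,e(z^n,X)\to0$. The same holds for every restricted $o(n)$-mean if $v\,m_n=o(n)$ or if $X$ has thin contacts.*

The reason is an imbalance of costs. If $z$ lacks a feature of a curve, that curve pays at a number of time points proportional to $n$. If $z$ includes a fixed approximation of the feature, every other curve pays a bounded amount to pass it.

The *occupation measure* of $X$ is $\nu(A)=\mathbb E\operatorname{Leb}\{t:X(t)\in A\}$. For a sample, its support is the union of the ranges of the curves.

**Corollary 2.5.** *In the cases covered by Theorem 2.4(3), $\min_i|a-z_i^n|\to0$ for every $a\in\operatorname{supp}\nu$. If $d=1$ and the $z^n$ are exact means, then*
$$\max_iz_i^n\to\sup\operatorname{supp}\nu,\qquad \min_iz_i^n\to\inf\operatorname{supp}\nu .$$

**Corollary 2.6.** *Let $d=1$ and $v>0$. Then $\mathcal M$ is a single point $c$, and means of length $n$ satisfy $\frac1n\sum_i(z_i^n-c)^2\to0$. If almost surely all level sets of $X$ are null sets, then $X$ has thin contacts.*

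**Corollary 2.7.** *Let $X_1,X_2,\dots$ be independent copies of $X$, and let $N_n\to\infty$ at any rate. Almost surely, every sequence of restricted means of the equally weighted samples $X_1,\dots,X_{N_n}$ is a restricted $o(n)$-mean of $X$.*

Thus restricted sample means are consistent in the sense of the Fréchet function, but their target is degenerate.

**Example 2.8.** Let $X(t)=A+\sin(2\pi\varphi(t))$, where $A$ is standard normal and $\varphi$ is a random increasing homeomorphism of $[0,1]$. Every observation is one period of a sine wave. Here $V(a)=\mathbb E(|a-A|-1)_+^2$, so $v>0$ and $\mathcal M=\{0\}$. Means of length $n$, of the population or of growing samples, tend to the zero series in mean square. At the same time, their largest element tends to infinity.

### 2.3 The Cube-Root Theorem

We now consider a sample $f_1,\dots,f_N$ of piecewise $C^1$ curves. This means that each curve is $C^1$ on finitely many closed intervals that cover $[0,1]$.

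**Definition 2.9.** An *alignment* is a map $\gamma:[0,N]\to[0,1]^N$ with non-decreasing components such that $\sum_k\gamma_k(s)=s$ for all $s$.

The components are $1$-Lipschitz and run from $0$ to $1$. The alignments therefore form a compact set under uniform convergence.

Given $\gamma$, put $y_k=f_k\circ\gamma_k$. Let $\Pi(s)$ be the partition of $[N]$ into *blocks* of indices with equal values $y_k(s)$. For a block $B$ with common value $y_B(s)$, define for almost every $s$
$$W_B(s)=\sum_{l=1}^Nw_l\,|y_B(s)-y_l(s)|^2,\qquad Q_B(s)=\sum_{k\in B}w_k\,|y_k'(s)|^2\,\gamma_k'(s).$$
Since $W_B\ge V(y_B)\ge v$, we can define for $\theta\ge-v$
$$J_\theta(\gamma)=\kappa\int_0^N\sum_{B\in\Pi(s)}\big(W_B(s)+\theta\big)^{2/3}\,Q_B(s)^{1/3}\,ds,\qquad \kappa=\Big(\frac9{16}\Big)^{1/3}.$$
For $t\in[0,1]^N$, let $\operatorname{var}(t)=\min_a\sum_kw_k|a-f_k(t_k)|^2$. The minimum of this function is $v$. Its set of minimizers, denoted by $\mathcal Z$, consists of the times of closest approach.

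**Theorem 2.10 (Cube-Root Theorem).** *Consider a sample of piecewise $C^1$ curves in $\mathbb R^d$.*

1. *The minimum $J^*=\min_\gamma J_0(\gamma)$ exists, and*
$$F_n^*=(J^*+o(1))\,n^{1/3}.$$
*We have $J^*=0$ if and only if all curves are constant or some alignment gives $y_1=\dots=y_N$.*

2. *Suppose that $v>0$ and that not all curves are constant. Then every unrestricted $o(n^{1/3})$-mean has length $\Theta(n^{1/3})$. Every limit point of $\ell(z^n)/n^{1/3}$ equals*
$$\int_0^N\sum_{B\in\Pi(s)}\Big(\frac{Q_B(s)}{6\,W_B(s)}\Big)^{1/3}ds$$
*for some minimizer $\gamma$ of $J_0$.*

3. *Suppose that $m_n/n^{1/3}\to\infty$, and that $v=0$ or $\mathcal Z$ is finite. Then the minimum $J^\circ$ of $J_{-v}$ over the alignments that meet $\mathcal Z$ exists, and*
$$F^*_{n,m_n}=v\,m_n+(J^\circ+o(1))\,n^{1/3}.$$
*For each $\varepsilon>0$, a restricted mean has only $O(n^{1/3})$ elements at distance more than $\varepsilon$ from $\mathcal M$.*

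We add three observations.

1. Curves share elements of the mean only where they coincide. This is the role of the blocks. The term $Q_B$ measures how hard the common piece is to quantize, and $W_B$ is the price the other curves pay per element.
2. A sequence of time series with $\mathbb E\,e(z^n,X)$ bounded away from zero has $F_n(z^n)=\Omega(n)$, by (A.2) below. It misses the unrestricted optimum by a factor $\Omega(n^{2/3})$.
3. The condition $v>0$ cannot be dropped from part 2, as a single strictly increasing curve shows. Parts 1 and 3 include $v=0$, which is the case for centered univariate curves.

**Example 2.11.** Let $f_1(t)=1-|2t-1|$ and $f_2=2f_1$, with equal weights. Where $y_2>1$, the block $\{2\}$ has $W_B\ge(y_2-1)^2/2$ and $Q_B=8(\gamma_2')^3$. Equality holds, and all other terms vanish, if the curves move together below height $1$ and $f_1$ waits at its peak. Hence
$$J^*=J^\circ=\kappa\,2^{1/3}\int_0^1(f_2-1)_+^{4/3}dt=\tfrac{3}{28}\,9^{1/3}.$$
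In both forms the height of a mean tends to $2$. A time series of the average height $3/2$ costs at least $(1/96-o(1))\,n$.

**Example 2.12.** Let $f_1(t)=(t,1)$ and $f_2(t)=(t,-1)$, with equal weights. Then $W_B=2+(\gamma_1-\gamma_2)^2/2$, and the unique optimal alignment is $\gamma_1=\gamma_2$. The variance is asymptotic to $(9n)^{1/3}$, and the length of a mean is asymptotic to $(n/3)^{1/3}$. The recording of the midline $(t,0)$ costs $n$.

### 2.4 Noisy Samples

Small measurement errors do not restore averaging. Suppose that we observe $f_k(j/n)+\xi^k_j$, where the $\xi_j^k$ are independent and centered, with $|\xi^k_j|\le\sigma$. As before, $F_n$ refers to the noise-free sample.

**Proposition 2.13.** *Let $v>0$. There is $c=c(v,d)>0$ with the following property. If $0<\sigma/c\le\varepsilon\le1$, then with probability at least $1-Nn^{-2}$ every unrestricted mean $z$ of the noisy sample satisfies*
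$$F_n(z)\le(1+\varepsilon)F_n^*+n\exp(-c\,\varepsilon^2/\sigma^2)+\log n .$$

At a fixed noise level $\sigma\le c$, take $\varepsilon=1$. By (A.1) and (A.2), the relative length $\ell(z)/n$ and the embedding errors of the noise-free curves are then $O(e^{-c/\sigma^2})+o(1)$.

If the curves are piecewise $C^1$ and $\sigma^2\log n\to0$, take $\varepsilon^2=\sigma^2\log n/c$. Then the noisy means almost surely form an $o(n^{1/3})$-mean, and Theorem 2.10(2) applies with the same constant.

### 2.5 Large Samples

A population is *regular* if $v>0$ and there is $L\in\mathbb N$ such that the following conditions hold:

1. Almost surely, $\|X\|\le L$ and $X$ is $L$-Lipschitz.
2. Almost surely, $[0,1]$ splits into at most $L$ intervals, on each of which some coordinate $g$ of $X$ satisfies $|g(t)-g(t')|\ge|t-t'|/L$.
3. The occupation measure has a density bounded by $L$.

For $d\ge2$ the condition $v>0$ is automatic. Indeed, a common point would give mass at least $r/L$ to small balls of radius $r$, contradicting condition 3. An example for $d\ge 2$ is a $C^1$ curve with non-vanishing derivative, translated by a vector drawn uniformly from a ball. Put
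$$\rho_{n,N}=\min\big\{N^{2/3}n^{1/3},\;n^{d/(d+2)}\big\}.$$

**Theorem 2.14.** *Let $X$ be regular. Draw $N=N_n\to\infty$ independent copies and weight them equally.*

1. *Unrestricted population means exist. Their length and the variance $F_n^*$ are $\Theta(n^{d/(d+2)})$. This order of $F_n$ is attained by a time series that depends only on $n$, $d$, and $L$.*
2. *For every $\varepsilon>0$ there is $C$ such that, for large $n$ and with probability at least $1-\varepsilon$, the unrestricted sample variance and the lengths of all unrestricted sample means lie between $\rho_{n,N}/C$ and $C\rho_{n,N}$.*
3. *If $N=o(n^{(d-1)/(d+2)})$, then unrestricted sample means $\hat z^n$ satisfy $F_n(\hat z^n)/F_n^*\to\infty$ in probability.*

The support of $\nu$ has positive volume, so the population means are space-filling by Corollary 2.5. The two terms of $\rho_{n,N}$ correspond to listing the sample curves and to sweeping a grid. They cross at $N=n^{(d-1)/(d+2)}$. Below this sample size, the sample mean does not reach the population variance even up to a constant factor.

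## 3 Conclusion

At high sampling rates, a DTW mean interleaves the curves that it is supposed to average. Prescribing its length adds elements near the resting set and does not remove the effect. For finite samples, the variance follows an exact cube-root law in both forms. For regular populations, a time series that ignores the data is optimal up to a constant factor. In this regime, plausible averages returned by heuristics therefore cannot be explained by closeness to the global minimum.

The results concern the Euclidean DTW distance with squared loss and unconstrained warping paths. Warping windows, slope constraints, and soft-DTW are not covered. Theorem 2.14 gives orders of magnitude, and its condition on the sample size is only shown to be necessary. A natural next question is which modifications of the Fréchet function have minimizers that converge to a curve.

## A Theory of Interleavings

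We first bound DTW costs by costs of monotone assignments. Next we build good time series from an alignment, and conversely extract an alignment from any good sequence of time series. The last subsection derives the results of Section 2.

### A.1 Assignments

An *assignment* of $x\in\mathcal T_n$ to $z\in\mathcal T_m$ is a non-decreasing map $\alpha:[n]\to[m]$. Its cost is $A_\alpha=\sum_j|x_j-z_{\alpha(j)}|^2$.

For a warping path $p$, let $b(i)$ be the largest $j$ with $(i,j)\in p$, and put $b(0)=0$. We call the $m$ points $(i,b(i))$ *principal*. The *induced assignment* sends $j$ to the unique $i$ with $b(i-1)<j\le b(i)$. All points $(\alpha(j),j)$ of this assignment belong to $p$.

**Lemma A.1.** *Let $z\in\mathcal T_m$ and $x\in\mathcal T_n$.*

1. *We have $\delta^2(z,x)\ge\sum_i\min_j|z_i-x_j|^2$ and $\delta^2(z,x)\ge\min_\alpha A_\alpha$.*
2. *For every assignment $\alpha$, we have $\delta^2(z,x)\le A_\alpha+\sum_i\max_j|z_i-x_j|^2$.*
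3. *If $z$ is the concatenation of $z^{(1)},\dots,z^{(q)}$ and $1=j_0\le\dots\le j_q=n$, then*
$$\delta^2(z,x)\le\sum_{l=1}^q\delta^2\big(z^{(l)},(x_{j_{l-1}},\dots,x_{j_l})\big).$$

*Proof.* For (1), keep only the principal points of an optimal path, or only the points of its induced assignment.

For (2), start with the points $(\alpha(j),j)$. For each $i$ outside the image of $\alpha$, add one point $(i,j)$, where $j$ is the largest index with $\alpha(j)<i$, or $j=1$ if there is none. The result is a warping path.

For (3), join optimal paths of the pieces by steps $(1,0)$. ∎

Part (1) gives
$$F_n(z)\ge\sum_iV(z_i)\ge v\,\ell(z).\tag{A.1}$$
Let $\omega_f$ be the modulus of continuity of $f$. For an assignment $\alpha$ of $\pi_nf$ to $z$, the map $t\mapsto\alpha(\lceil nt\rceil)$ yields the first of the inequalities
$$e(z,f)\le\frac2nA_\alpha+2\,\omega_f(1/n)^2,\qquad \mathbb E\,e(z,X)\le\frac2nF_n(z)+o(1).\tag{A.2}$$
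The second follows from part (1) and dominated convergence. Its error term does not depend on $z$. We also use the elementary identity
$$\inf_{r>0}\Big(\frac{Q}{12r^2}+rW\Big)=\kappa\,W^{2/3}Q^{1/3}\qquad(Q,W\ge0).\tag{A.3}$$

### A.2 From Alignments to Time Series

In this subsection and the next, the sample is piecewise $C^1$ and hence Lipschitz. Given an alignment $\gamma$, call $s\in(0,N)$ *good* if the following conditions hold:

- All $\gamma_k$ and $y_k$ are differentiable at $s$.
- If $y_k(s)=y_l(s)$, then $y_k'(s)=y_l'(s)$.
- If $\gamma_k'(s)>0$, then $f_k$ is $C^1$ near $\gamma_k(s)$.

Almost every $s$ is good. The second condition holds almost everywhere because a Lipschitz function has derivative zero almost everywhere on its zero set. The third excludes finitely many points. At a good point, each block has a common derivative $y_B'(s)$.

**Proposition A.2.** *Let $\gamma$ be an alignment, $\theta\ge-v$, and $\varepsilon>0$.*

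1. *There are time series $z^n$ of length $O(n^{1/3})$ with*
$$\limsup_n\;n^{-1/3}\big(F_n(z^n)+\theta\,\ell(z^n)\big)\le J_\theta(\gamma)+\varepsilon.$$
2. *If $\theta=-v$, the alignment meets $\mathcal Z$, and $m_n/n^{1/3}\to\infty$, then the same bound holds for time series of length $m_n$.*

*Proof.* Fix $R\in\mathbb N$. For good $s$ and $B\in\Pi(s)$, let $r_B$ be the smallest minimizer over $r\in[R^2]$ of
$$\frac{R^2\,Q_B(s)}{12r^2}+\frac rR\big(W_B(s)+\theta\big).$$
Let $G_R(s)$ be the sum of these minima over the blocks. The choice $r=R$ bounds $G_R$ uniformly in $s$ and $R$. By (A.3) and dominated convergence, $\int G_R\to J_\theta(\gamma)$ as $R\to\infty$. We choose $R$ with $\int G_R\le J_\theta(\gamma)+\varepsilon$. Constants below may depend on $R$.

*Step 1: local construction.* Divide $[0,N]$ into $\lceil Nn^{1/3}/R\rceil$ cells of equal length $h$, so that $hn^{1/3}\to R$. Let $s$ be a good point in the interior of a cell $I=[s_-,s_+]$.

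For each $B\in\Pi(s)$, cut $I$ into $r_B$ equal parts. For the midpoint $u$ of each part, form the element $y_B(s)+y_B'(s)(u-s)$. Let $z(s)$ list these elements block after block, by increasing $u$ within a block.

Put $j_k(u)=\max\{1,\lceil n\gamma_k(u)\rceil\}$. Let $x^{k,I}$ be the part of $\pi_nf_k$ with indices from $j_k(s_-)$ to $j_k(s_+)$. Define
$$C_n(s)=\frac1{hn^{1/3}}\Big(\sum_kw_k\,\delta^2\big(z(s),x^{k,I}\big)+\theta\,\ell(z(s))\Big).$$

*Step 2: local cost.* We claim that $C_n$ is uniformly bounded and that $\limsup_nC_n(s)\le G_R(s)$ almost everywhere. Apply Lemma A.1(2), assigning $x^{k,I}$ to the elements of the block $B$ that contains $k$.

All elements of $x^{k,I}$ lie within $O(h)$ of $y_k(s)$. All elements formed for a block lie within $O(h)$ of the value of that block. The second terms in Lemma A.1(2), weighted by $w_k$ and added to $\theta\ell(z(s))$, therefore total
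$$\sum_Br_B(W_B+\theta)+O(h).$$

The assignment cost of $x^{k,I}$ has at most $n(\gamma_k(s_+)-\gamma_k(s_-))+2$ terms of size $O(h^2)$. Since $nh^3=O(1)$, it is uniformly bounded. It is $o(1)$ if $\gamma_k'(s)=0$.

If $\gamma_k'(s)>0$, put $u_j=s+(j/n-\gamma_k(s))/\gamma_k'(s)$. These points have spacing $1/(n\gamma_k'(s))$ and run from $s_-+o(h)$ to $s_++o(h)$. Uniformly in $j$,
$$f_k(j/n)=y_B(s)+y_B'(s)(u_j-s)+o(h).$$
Assign $j$ to the element whose midpoint is nearest to $u_j$. The cost is a Riemann sum equal to
$$n\,\gamma_k'(s)\,|y_k'(s)|^2\,\frac{h^3}{12r_B^2}+o(1).$$
Weighting, summing, and dividing by $hn^{1/3}$ proves the claim.

*Step 3: concatenation.* In each cell $I$, choose a good interior point $s_I$ at which $C_n$ is at most its average over $I$. Let $z^n$ be the concatenation of the series $z(s_I)$. Its length is $O(n^{1/3})$. By Lemma A.1(3),
$$F_n(z^n)+\theta\ell(z^n)\le n^{1/3}\int_0^NC_n(s)\,ds.$$
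The reverse Fatou lemma gives part 1.

*Step 4: padding.* Let $\gamma(s^\circ)=t\in\mathcal Z$ and $c=\sum_kw_kf_k(t_k)$. Split a cell $I$ containing $s^\circ$ at that point, and use one copy of $z(s_I)$ for each part. By the bounds in Step 2, this adds $O(1)$ to the cost and to the length.

Between the two copies, insert copies of $c$ until the total length is $m_n$. This is possible for large $n$. In Lemma A.1(3), pair the inserted run with the single element $f_k(j_k(s^\circ)/n)=f_k(t_k)+O(1/n)$. Each inserted element costs $v+O(1/n)$. The run therefore adds $O(m_n/n)=O(1)$ to the bound on $F_n-v\ell$. ∎

### A.3 From Time Series to Alignments

Let $z\in\mathcal T_m$. Choose an optimal warping path from $z$ to each $\pi_nf_k$, with principal points $(i,b_k(i))$. Put $s_i=\frac1n\sum_kb_k(i)$ for $0\le i\le m$. The *induced alignment* is defined by $\gamma_k(s_i)=b_k(i)/n$ and linear interpolation. It is well defined because all $b_k$ are non-decreasing.

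For $\theta\ge-v$, we split the cost as
$$F_n(z)+\theta m=\sum_{i=1}^m(P_i+R_i),\qquad P_i=\sum_kw_k\,\big|z_i-f_k(\gamma_k(s_i))\big|^2+\theta.$$
Here $R_i\ge0$ is the weighted cost of the non-principal points with first coordinate $i$. Note that
$$P_i\ge\operatorname{var}(\gamma(s_i))+\theta\ge0.\tag{A.4}$$

**Proposition A.3.** *Let $\theta\ge-v$. If $\theta=-v<0$, assume that $\mathcal Z$ is finite. Suppose that, along a subsequence, the alignments $\gamma^n$ induced by time series $z^n$ converge uniformly to $\gamma$. Then along this subsequence*
$$\liminf_n\;n^{-1/3}\big(F_n(z^n)+\theta\,\ell(z^n)\big)\ge J_\theta(\gamma).$$

*Proof.* We may assume that the left side is a finite limit. Then $\sum_i(P_i+R_i)=O(n^{1/3})$.

*Step 1: localization.* Let $\mu_n$ be the measure that places mass $n^{-1/3}(P_i+R_i)$ at $s_i$ for every $i$. After passing to a subsequence, $\mu_n$ converges weakly to a measure $\mu$ on $[0,N]$. Its total mass is the limit in question. The density
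$$D(s)=\lim_{h\to0}\frac{\mu([s-h,s+h])}{2h}$$
exists almost everywhere, and $\int D\le\mu([0,N])$. It suffices to show that, almost everywhere,
$$D(s)\ge\kappa\sum_B(W_B+\theta)^{2/3}Q_B^{1/3}.\tag{A.5}$$

Fix a good $s$ at which $D$ exists, and put $\beta=\operatorname{var}(\gamma(s))+\theta$. If $\beta=0$, then $\theta=-v$ and $\gamma(s)\in\mathcal Z$. For $v>0$ this concerns finitely many $s$, because $\gamma$ is injective. For $v=0$ all $y_k(s)$ agree, and the right side of (A.5) vanishes. So we assume $\beta>0$.

Let $\eta>0$ be small enough that the closed $\eta$-balls around the points $y_B(s)$ are disjoint. Let $I=[s-h,s+h]$. For small $h$, large $n$, and all $u\in I$ and $k\in[N]$,
$$|f_k(\gamma_k^n(u))-y_k(s)|\le\eta/2,\qquad\operatorname{var}(\gamma^n(u))+\theta\ge\beta/2.$$
Below, $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$ with $\eta$ and $h$ fixed. The constant $C$ is independent of $n$, $\eta$, and $h$.

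*Step 2: principal costs.* Call $i$ *local* if $s_i\in I$. By (A.4), local indices have $P_i\ge\beta/2$, so there are $O(n^{1/3})$ of them. Let $r_B$ count the local indices with $|z_i^n-y_B(s)|\le\eta$. Since $W_B+\theta\ge\beta$, each of these satisfies
$$P_i\ge(1-C\eta)(W_B+\theta).$$

*Step 3: non-principal costs.* Let $k\in B$ satisfy $y_k'(s)\ne0$. Then $\gamma_k'(s)>0$ and $g=|f_k'(\gamma_k(s))|>0$.

For small $h$ and large $n$, the component of $f_k$ in the direction of $f_k'(\gamma_k(s))$ has derivative at least $(1-\eta)g$ on $\gamma_k^n(I)$. The integers $1,\dots,q$ have total squared deviation $(q^3-q)/12$ from their average. Hence any $q$ consecutive indices $j$ with $j/n\in\gamma_k^n(I)$ satisfy
$$\sum_j|f_k(j/n)-a|^2\ge(1-\eta)^2g^2\,\frac{q^3-q}{12n^2}\qquad\text{for all }a\in\mathbb R^d.\tag{A.6}$$

Let $T$ be the set of $j$ with $\gamma_k^n(s-h)<j/n\le\gamma_k^n(s+h)$. It has $n\Delta+o(n)$ members, where $\Delta=\gamma_k(s+h)-\gamma_k(s-h)$. If the induced assignment sends $j\in T$ to $i$, then $s_i>s-h$ and $s_{i-1}<s+h$. So $i$ is either local or the first index with $s_i>s+h$. We discard three kinds of indices from $T$:

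- Indices assigned to the first $i$ with $s_i>s+h$. They are consecutive, and at most one of them gives a principal point. By (A.6) and $R_i=O(n^{1/3})$, there are $O(n^{7/9})$ of them.
- The indices $b_k(i)$ with $i$ local. There are $O(n^{1/3})$ of them.
- Any other indices assigned to an element at distance more than $\eta$ from $y_B(s)$. Each contributes at least $w_k\eta^2/4$ to $\sum_iR_i$, so there are $O(n^{1/3})$ of them.

The remaining $n\Delta+o(n)$ indices form at most $r_B$ runs. Each run is matched to one local element by non-principal points. In particular, $r_B\ge1$. By convexity, the cubes of the run lengths sum to at least $(n\Delta+o(n))^3/r_B^2$.

For small $h$ we have $\Delta\ge(1-\eta)\,2h\,\gamma_k'(s)$. Moreover, $g^2\gamma_k'(s)^3=|y_k'(s)|^2\gamma_k'(s)$. By (A.6), curve $k$ thus contributes at least
$$(1-C\eta)\,\frac{n(2h)^3\,w_k|y_k'(s)|^2\gamma_k'(s)}{12r_B^2}-O(1/n)$$
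to the sum of the local $R_i$.

*Step 4: summation.* No cost is counted twice in Steps 2 and 3. Together with (A.3), they give
$$\begin{aligned}n^{1/3}\mu_n(I)&\ge(1-C\eta)\sum_{B:\,Q_B>0}\Big(\frac{n(2h)^3Q_B}{12r_B^2}+r_B(W_B+\theta)\Big)-O(1/n)\\&\ge(1-C\eta)\,n^{1/3}\,2h\,\kappa\sum_B(W_B+\theta)^{2/3}Q_B^{1/3}-O(1/n).\end{aligned}$$
As $I$ is closed, $\mu(I)\ge\limsup_n\mu_n(I)$. Letting $h\to0$ and then $\eta\to0$ proves (A.5). ∎

### A.4 Proofs of Results from Section 2

**Proof of Theorem 2.4.**

(1) For $K\in\mathbb N$, let $\mathcal G_K$ consist of the points of $K^{-1}\mathbb Z^d$ of norm at most $K$. Let $U_K$ be a list of $\mathcal G_K$, repeated $K$ times. Put
$$\eta_K(f)=\max_{l\in[K]}\;\min_{a\in\mathcal G_K}\;\max_{(l-1)/K\le t\le l/K}|f(t)-a|.$$
Then $\eta_K(f)\le\|f\|$ and $\eta_K(f)\to0$, so $\mathbb E\,\eta_K(X)^2\to0$.

Assign the times in the $l$-th interval to the best point in the $l$-th copy of the list. By Lemma A.1(2), every contiguous part $x$ of $\pi_nf$ satisfies
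$$\delta^2(U_K,x)\le n\,\eta_K(f)^2+\ell(U_K)(K+\|f\|)^2.$$
Letting $n\to\infty$ and then $K\to\infty$ gives $F_n^*=o(n)$.

For the restricted form, fix $c\in\mathcal M$ and take $z=(U_K,c,\dots,c,U_K)$ of length $m_n$. Apply Lemma A.1(3), pairing the run of $c$ with an element of $\pi_nX$ nearest to $c$. This gives
$$F_n(z)\le2n\,\mathbb E\,\eta_K(X)^2+O_K(1)+m_n\,\mathbb E\min_j|c-X(j/n)|^2 .$$
The last expectation tends to $v$ by dominated convergence. The matching lower bound is (A.1).

(2) By part 1 and (A.1), $\sum_i(V(z_i^n)-v)=o(n)$. Since $V$ is continuous and grows quadratically, for each $\varepsilon>0$ there is $C_\varepsilon$ with
$$\operatorname{dist}^2(a,\mathcal M)\le\varepsilon+C_\varepsilon(V(a)-v)\qquad\text{for all }a.$$
Hence $D_n:=\sum_i\operatorname{dist}^2(z_i^n,\mathcal M)=o(n)$.

(3) If $F_n(z^n)=o(n)$, the assertion follows from (A.2). It remains to treat restricted means under thin contacts.

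Write $z=z^n$ and $x=\pi_nX$. Take the first optimal path in a fixed ordering of all paths, and let $\alpha$ be its induced assignment. The excess
$$E_n=\delta^2(z,x)-\sum_i\operatorname{dist}^2(z_i,X)$$
is a sum of non-negative terms. A principal point contributes $|z_i-x_j|^2-\operatorname{dist}^2(z_i,X)$, and every other point contributes its full cost. Moreover, $\mathbb EE_n\le F_n(z)-vm_n=o(n)$.

Let $S$ be the set of $j$ for which $(\alpha(j),j)$ is principal. The map $\alpha$ is injective on $S$. The continuous function
$$g(t)=\min_{c\in\mathcal M}\big(|c-X(t)|-\operatorname{dist}(c,X)\big)\ge0$$
vanishes exactly at the contact times. For $j\in S$ and $i=\alpha(j)$,
$$g(j/n)\le|z_i-x_j|-\operatorname{dist}(z_i,X)+2\operatorname{dist}(z_i,\mathcal M).$$
Since $(a-b)^2\le a^2-b^2$ for $a\ge b\ge0$, we get $\sum_{j\in S}g(j/n)^2\le2E_n+8D_n$. Therefore
$$\frac{|S|}n\le\frac{|\{j:g(j/n)\le\varepsilon\}|}{n}+\frac{2E_n+8D_n}{n\varepsilon^2}.$$
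The upper limit of the first term is at most $\operatorname{Leb}\{g\le\varepsilon\}$, which almost surely tends to zero with $\varepsilon$. Thus $|S|/n\to0$ in probability. Finally,
$$\frac{A_\alpha}n\le\frac{E_n+2D_n}{n}+\frac{2|S|}{n}\Big(\|X\|+\max_{c\in\mathcal M}|c|\Big)^2 .$$
The expectation of the right side tends to zero by dominated convergence. Now apply (A.2). ∎

**Proof of Corollary 2.5.** If all elements of $z$ have distance at least $r$ from $a\in\operatorname{supp}\nu$, then
$$\mathbb E\,e(z,X)\ge\frac{r^2}4\,\nu\{a':|a'-a|<r/2\}>0.$$
This proves the first claim.

By continuity, the range of $X$ almost surely lies in $\operatorname{supp}\nu$. If an element of $z$ lies outside the closed convex hull of this set, projecting it onto the hull strictly lowers the cost of every warping path. So exact means lie in the hull, and the second claim follows from the first. ∎

**Proof of Corollary 2.6.** The range of $X$ is an interval, so $\operatorname{dist}^2(\cdot,X)$ is convex. If $V$ had two minimizers, this function would almost surely be affine between them. It would then vanish there, contradicting $v>0$. Hence $\mathcal M=\{c\}$, and Theorem 2.4(2) applies. The contact times form the level set of the value of $X$ nearest to $c$. ∎

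**Proof of Corollary 2.7.** A warping path has fewer than $m+n$ points. For $z\in\mathcal T_m$, Minkowski's inequality therefore gives
$$|\delta(z,\pi_nf)-\delta(z,\pi_ng)|\le\sqrt{m+n}\,\|f-g\|.$$
Let $\hat F_n$ be the sample Fréchet function. Let $\epsilon_N$ be the quadratic Wasserstein distance between the empirical law and the law of $X$. Then
$$\big|\hat F_n^{1/2}-F_n^{1/2}\big|\le\sqrt{m+n}\,\epsilon_N\quad\text{on }\mathcal T_m.$$
Almost surely the empirical laws converge weakly and their second moments converge. This is equivalent to $\epsilon_N\to0$ [17, Theorem 6.9]. A restricted sample mean $\hat z$ thus satisfies $F_n(\hat z)^{1/2}\le(F^*_{n,m_n})^{1/2}+o(\sqrt n)$. Squaring completes the proof, because $F^*_{n,m_n}=O(n)$. ∎

**Proof of Theorem 2.10.**

(1) Proposition A.2 gives $\limsup n^{-1/3}F_n^*\le\inf J_0$. Let $(z^n)$ be an unrestricted $o(n^{1/3})$-mean. Every subsequence has a further subsequence whose induced alignments converge to some $\gamma$. Along it, Proposition A.3 gives $J_0(\gamma)\le\liminf n^{-1/3}F_n^*$. Hence every such $\gamma$ minimizes $J_0$, and $n^{-1/3}F_n^*\to J^*$.

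Suppose that $J_0(\gamma)=0$. If $\Pi(s)$ has several blocks, all $W_B(s)$ are positive. So for almost every $s$, either there is one block or all $y_k'(s)$ vanish. In both cases the derivatives $y_k'$ agree, so all differences $y_k-y_l$ are constant. Either they are all zero, or there are always several blocks and all curves are constant. The converse is immediate.

(2) Here $J^*>0$ by part 1, and $\ell(z^n)=O(n^{1/3})$ by (A.1). Let $\lambda$ be a limit point of $\ell(z^n)/n^{1/3}$. Pass to a subsequence along which this limit is attained and the induced alignments converge to a minimizer $\gamma$. Proposition A.3 gives
$$J_0(\gamma)+\theta\lambda\ge J_\theta(\gamma)\qquad\text{for all }\theta>-v,$$
with equality at $\theta=0$. Since $W_B\ge v>0$, we may differentiate under the integral at $\theta=0$. As $2\kappa/3=6^{-1/3}$, this yields the stated formula for $\lambda$. The $W_B$ are bounded independently of $\gamma$, so $\lambda$ is at least a fixed positive multiple of $J^*$.

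(3) Some alignment meets $\mathcal Z$. Proposition A.2(2) gives the upper bound, with an infimum in place of $J^\circ$. For restricted means and $\theta=-v$, we therefore have $\sum_iP_i=O(n^{1/3})=o(m_n)$.

By (A.4), $\min_i\operatorname{var}(\gamma^n(s_i))\to v$. Every limit of the induced alignments thus meets $\mathcal Z$. As in part 1, Proposition A.3 gives the lower bound and shows that the infimum is attained. The last claim follows from $\sum_i(V(z_i^n)-v)=O(n^{1/3})$. ∎

**Proof of Proposition 2.13.** We use a union bound over partitions, as is customary in model selection [2]. Fix $k$, and write $x=\pi_nf_k$ and $\xi=\xi^k$.

For an interval $T\subseteq[n]$, consider the space spanned by $(x_j)_{j\in T}$ and the constant series. It has dimension at most $d+1$. Let $G_T$ be the norm of the projection of $(\xi_j)_{j\in T}$ onto this space. Hoeffding's inequality, applied to an orthonormal basis, gives $\beta=\beta(d)>0$ with $\mathbb E\exp(\beta G_T^2/\sigma^2)\le2$.

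Let $\lambda\ge0$, and let $\mathcal P$ range over the partitions of $[n]$ into intervals. By independence,
$$\mathbb E\sum_{\mathcal P}\prod_{T\in\mathcal P}e^{\beta G_T^2/\sigma^2-\lambda}\le\sum_q\binom nq(2e^{-\lambda})^q\le\exp(2ne^{-\lambda}).$$
By Markov's inequality, with probability at least $1-n^{-2}$ all partitions satisfy
$$\sum_{T\in\mathcal P}G_T^2\le\frac{\sigma^2}\beta\big(\lambda|\mathcal P|+2ne^{-\lambda}+2\log n\big).$$

Let $z\in\mathcal T_m$, and let $p$ be a warping path. The fibers of its induced assignment form a partition $\mathcal P$ with at most $m$ intervals. The path has at most $m$ further points. Expanding the squares and applying the Cauchy–Schwarz inequality gives, for $\eta>0$,
$$\Big|c_p(z,x+\xi)-\sum_j|\xi_j|^2-c_p(z,x)\Big|\le\eta\,c_p(z,x)+\frac1\eta\Big(\sum_{T\in\mathcal P}G_T^2+m\sigma^2\Big)+m\sigma^2.$$
Suppose that $\sigma\le\eta<1$, and choose $\lambda=\beta\eta^2/\sigma^2$. The right side is then at most $\eta\,c_p(z,x)+3\eta m+\zeta$, where $\zeta=(2\eta/\beta)(ne^{-\lambda}+\log n)$.

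Now minimize over $p$, average over $k$, and use $m\le F_n(z)/v$. With probability at least $1-Nn^{-2}$, the noisy Fréchet function satisfies
$$|\tilde F_n(z)-\Xi-F_n(z)|\le\eta(1+3/v)F_n(z)+\zeta\qquad\text{for all }z\in\mathcal T,$$
where $\Xi=\sum_kw_k\sum_j|\xi_j^k|^2$ does not depend on $z$.

Take $\eta=c_1\varepsilon$ with $c_1=\min\{\beta/6,\,1/(3+9/v)\}$. A minimizer $z$ of $\tilde F_n$ then satisfies
$$(1-\varepsilon/3)F_n(z)\le(1+\varepsilon/3)F_n^*+2\zeta.$$
This implies the assertion with $c=\min\{c_1,\beta c_1^2\}$. ∎

**Proof of Theorem 2.14.** By (A.1) and $v>0$, lengths and elements are bounded on sublevel sets of $F_n$. Since $F_n$ is continuous on each $\mathcal T_m$, population means exist. We treat the population as the case $N=\infty$ and write $\rho=\rho_{n,N}$. Hats denote sample quantities.

*Step 1: upper bounds.* For $0<r\le1$, a *sweep* lists the grid $r\mathbb Z^d\cap[-L-1,L+1]^d$ in increasing or decreasing order of one coordinate. Let $U$ consist of the $2d$ sweeps, repeated $L$ times. Its length is $O(r^{-d})$.

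On the $l$-th interval of condition 2, the coordinate $g$ is monotone. Group the time points of this interval by the value of $\lfloor g/r\rfloor$. A group lasts at most $Lr$, so its values have diameter at most $L^2r$. Assign the group to the grid point obtained by rounding down its first value, within the matching sweep of the $l$-th repetition. This assignment is non-decreasing. By Lemma A.1(2), almost surely
$$\delta^2(U,\pi_nX)=O(nr^2+r^{-d}).$$
For $r=n^{-1/(d+2)}$, the bound is $O(n^{d/(d+2)})$.

If $N\le n$, we may instead concatenate $\pi_KX_1,\dots,\pi_KX_N$ with $K=\lceil(n/N)^{1/3}\rceil$. By the same lemma, this costs $O(n/K^2+NK)=O(N^{2/3}n^{1/3})$ for each sample curve. In all cases the variance is at most $C_0\rho$, where $C_0=C_0(d,L)\ge1$.

*Step 2: short time series are expensive.* Let $r\ge2L/n$. Partition $\mathbb R^d$ into cubes $\Omega$ of side $r$, and put $H(r)=\sum_\Omega\nu(\Omega)^2$. The points at distance less than $r$ from an element of $z$ lie in at most $3^d\ell(z)$ cubes. By the Cauchy–Schwarz inequality, their mass is at most $(3^d\ell(z)H(r))^{1/2}$. Rounding a time up to a multiple of $1/n$ moves $X$ by at most $r/2$. Lemma A.1(1) therefore gives
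$$\ell(z)\le\frac1{4\cdot3^dH(r)}\quad\Longrightarrow\quad F_n(z)\ge\frac{nr^2}8.\tag{A.7}$$
The same implication holds for $\hat H$ and $\hat F_n$.

Condition 3 gives $H(r)\le Lr^d$. By condition 2, a single curve spends time at most $L^2r$ in a cube. Independence then gives
$$\mathbb E\hat H(r)\le Lr^d+L^2r/N.$$

*Step 3: parts 1 and 2.* Put $r=3(C_0\rho/n)^{1/2}$, which exceeds $2L/n$ for large $n$. The definition of $\rho$ implies $r^d+r/N=O(1/\rho)$. Hence $H(r)=O(1/\rho)$. By Markov's inequality, $\hat H(r)=O(1/(\varepsilon\rho))$ with probability at least $1-\varepsilon/2$.

Since $nr^2/8>C_0\rho$, implication (A.7) shows that every population mean has length $\Omega(\rho)$. On the event above, every sample mean has length $\Omega(\varepsilon\rho)$.

The functions $\hat V$ are uniformly Lipschitz on the ball of radius $L$, which contains their minimizers. The law of large numbers thus gives $\hat v\to v$ almost surely. By (A.1) and Step 1,
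$$v\,\ell(z)\le F_n^*\le C_0\rho$$
for a population mean $z$, and likewise with hats for a sample mean. Together with the lower bounds on the lengths, this proves parts 1 and 2.

*Step 4: part 3.* With probability tending to one, $\ell(\hat z^n)\le2C_0\rho/v$. Apply (A.7) to the population with $r=c\rho^{-1/d}$, where $c>0$ is a small constant. Then $F_n(\hat z^n)=\Omega(n\rho^{-2/d})$, and part 1 gives
$$\frac{F_n(\hat z^n)}{F_n^*}=\Omega\Big(\big(n^{d/(d+2)}/\rho\big)^{2/d}\Big).$$
The right side tends to infinity if $N=o(n^{(d-1)/(d+2)})$. ∎

## References

[1] W. R. Bennett. Spectra of quantized signals. *Bell System Technical Journal*, 27, 1948.

[2] L. Birgé and P. Massart. Gaussian model selection. *Journal of the European Mathematical Society*, 3, 2001.

[3] A. Braides. *Γ-Convergence for Beginners*. Oxford University Press, 2002.

[4] M. Brill, T. Fluschnik, V. Froese, B. Jain, R. Niedermeier, and D. Schultz. Exact mean computation in dynamic time warping spaces. *Data Mining and Knowledge Discovery*, 33, 2019.

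[5] K. Buchin, A. Driemel, and M. Struijs. On the hardness of computing an average curve. *SWAT*, 2020.

[6] M. Buchin, A. Driemel, K. van Greevenbroek, I. Psarros, and D. Rohde. Approximating length-restricted means under dynamic time warping. arXiv:2112.00408.

[7] L. Bulteau, V. Froese, and R. Niedermeier. Tight hardness results for consensus problems on circular strings and time series. arXiv:1804.02854.

[8] L. Devilliers, S. Allassonnière, A. Trouvé, and X. Pennec. Template estimation in computational anatomy: Fréchet means in top and quotient spaces are not consistent. *SIAM Journal on Imaging Sciences*, 10, 2017.

[9] I. Fonseca and S. Müller. Quasi-convex integrands and lower semicontinuity in $L^1$. *SIAM Journal on Mathematical Analysis*, 23, 1992.

[10] B. Jain, V. Froese, and D. Schultz. An average-compress algorithm for the sample mean problem under dynamic time warping. arXiv:1909.13541.

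[11] B. Jain and D. Schultz. On the existence of a sample mean in dynamic time warping spaces. arXiv:1610.04460.

[12] J. S. Marron, J. O. Ramsay, L. M. Sangalli, and A. Srivastava. Functional data analysis of amplitude and phase variation. *Statistical Science*, 30, 2015.

[13] P. F. Panter and W. Dite. Quantization distortion in pulse-count modulation with nonuniform spacing of levels. *Proceedings of the IRE*, 39, 1951.

[14] F. Petitjean, A. Ketterlin, and P. Gançarski. A global averaging method for dynamic time warping, with applications to clustering. *Pattern Recognition*, 44, 2011.

[15] H. Sakoe and S. Chiba. Dynamic programming algorithm optimization for spoken word recognition. *IEEE Transactions on Acoustics, Speech, and Signal Processing*, 26, 1978.

[16] D. Schultz and B. Jain. Nonsmooth analysis and subgradient methods for averaging in dynamic time warping spaces. *Pattern Recognition*, 74, 2018.

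[17] C. Villani. *Optimal Transport: Old and New*. Springer, 2009.

[18] P. L. Zador. Asymptotic quantization error of continuous signals and the quantization dimension. *IEEE Transactions on Information Theory*, 28, 1982.
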